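# R-Superlinear Convergence of Residuals for $C^\infty$ Convex Minimization Problems without Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast convergence to singular solutions is usually derived from a local error bound. We show that no such condition is needed for infinitely differentiable problems. We construct one method that, for every convex $C^\infty$ function having a minimizer, converges to a minimizer from any starting point and drives the gradient norm and the objective gap to zero R-superlinearly. The rate is measured against the total number of gradient evaluations and exact real arithmetic operations. The residual estimate extends to solvable monotone $C^\infty$ variational inequalities on polyhedra, and on arbitrary closed convex sets if only evaluations are counted. For deterministic methods the result is sharp in three respects: it fails for every finite order of smoothness, no prescribed superlinear rate can be guaranteed, and the residual cannot be replaced by the distance to the solution set. The constants grow very rapidly with the dimension, and the method is not intended for practical use.

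## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth convex function with gradient $g$. We are concerned with the problem

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1.1}$$

More generally, let $S\subseteq\mathbb R^n$ be closed and convex, and let $g:\mathbb R^n\to\mathbb R^n$ be monotone on $S$. We consider the variational inequality $\mathrm{VI}(S,g)$ of finding $x\in S$ with

$$g(x)^T(y-x)\ge 0\qquad\text{for all } y\in S. \tag{1.2}$$

This covers (1.1), monotone equations, monotone complementarity problems and the KKT systems of convex programs. The solution set $X$ is assumed to be nonempty. With $N_S$ denoting the normal cone, the residual at $x\in S$ is

$$\operatorname{res}(x)=\operatorname{dist}(-g(x),N_S(x)).$$

It equals $\|g(x)\|$ when $S=\mathbb R^n$. If $g=\nabla f$, convexity gives

$$f(x)-\min_S f\le \operatorname{res}(x)\operatorname{dist}(x,X). \tag{1.3}$$

Newton's method converges quadratically to a solution of (1.1) at which the Hessian is nonsingular. Following work of Yamashita and Fukushima [19] on equations, Li, Fukushima, Qi and Yamashita [10] proved that regularized Newton methods keep this rate at singular solutions. They assumed a Lipschitz continuous Hessian and the local error bound

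$$\operatorname{dist}(x,X)\le C\operatorname{res}(x)^\gamma \tag{1.4}$$

with $\gamma=1$.

Later work has weakened this hypothesis or replaced it with another. Lee and Wright [9] obtain superlinear convergence under (1.4) when $\gamma$ is not too small. Tensor methods of order $p$ converge superlinearly under uniform convexity of degree less than $p+1$ [3, 18]. There are also superlinear methods for sharp semismooth problems [2] and for polynomial systems of corank one [8].

All these results restrict the degeneracy of the solution, and smooth convex functions need not obey such restrictions. Consider

$$f(t_1,t_2,t_3)=t_1^2+t_2^4+\int_0^{t_3}(t_3-\tau)e^{-1/\tau^2}\,d\tau .$$

This function is convex and $C^\infty$, and $X=\{0\}$. Along the third axis the gradient vanishes faster than any power, so (1.4) fails for every $\gamma>0$. Newton's method multiplies $t_2$ by $2/3$ at each step, and its residual decreases only linearly.

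Cutting plane methods converge linearly without any error bound, and for nonsmooth convex functions this is optimal [12]. To our knowledge, for $n\ge2$ no superlinear rate was known for the class of all convex $C^\infty$ functions. The purpose of this paper is to prove one. Since a rate per iteration says little when the work per iteration may grow, we measure rates against cost.

**Definition 1.1** *In the* evaluation model, *each evaluation of $g$ costs one unit and other work is free. In the* arithmetic model, *$S$ is a polyhedron given by linear inequalities (possibly $S=\mathbb R^n$), and each evaluation of $g$, each comparison and each exact real operation $+,-,\times,/,\sqrt{\ }$ costs one unit. We write $x_k$ for the approximate solution held after $k$ units. The residual converges* R-superlinearly *if $\operatorname{res}(x_k)^{1/k}\to0$.*

Our results are as follows.

- If $g$ is monotone and $C^\infty$, the proposed method converges to the solution nearest the starting point, and the residual converges R-superlinearly in both models. The method uses only values of $g$ and needs no bounds on its derivatives.
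- If $g$ is monotone and $C^r$ with $r\ge2$, the same method converges linearly with factor at most $\exp(-cr^\alpha)$. If $g$ is analytic or of a Gevrey class, as in the example, then eventually $\operatorname{res}(x_k)\le\exp(-k^{1+\alpha})$. The constants $c,\alpha>0$ do not depend on $g$.
- On a compact set $S$, a variant attains these rates under the Minty condition in place of monotonicity. This includes gradients of quasiconvex functions.
- If $g$ is only $C^r$, no deterministic method can guarantee a factor below $\exp(-9r/n)$ per evaluation. Thus the error bound cannot simply be dropped in the smoothness class of [10]. The order $r/n$ is attained when each evaluation also returns the derivatives of $g$ up to order $r-1$.

The idea is simple in one variable. An interpolant with $m$ nodes has accuracy about $\varepsilon$ on an interval of length $\varepsilon^{1/m}$, and bisection reaches such an interval in $O(m^{-1}\ln(1/\varepsilon))$ steps. See Novak and Ritter [13] for the univariate theory.

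In several variables this argument breaks down. The cuts may all be nearly parallel, so that the search region never becomes small, and building a model at every step costs more than it saves. We therefore work in $n+1$ phases. Each phase uses models that just cover the cross-section of a tube known to contain a solution. It ends as soon as one more direction is thin enough for the much higher order of the next phase. Expensive models are then used for very few steps.

Several ingredients are borrowed. Shallow ellipsoid cuts are classical [5, 12]. Setting aside thin directions and cutting in the remaining ones is an idea used by Lobel, Paes Leme and Vladu [11] for contextual search. Our cuts are of extragradient type [17], and such cuts were combined with the ellipsoid method under the Minty condition in [1]. The arithmetic count relies on theorems of Renegar [14, 15].

Section 2 collects preliminary lemmas. Section 3 describes the dimension reduction procedure and bounds its cost. Section 4 presents the method and its convergence theorems. Section 5 proves the lower bounds.

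## 2 Preliminaries

In this section and the next, $D$ is a compact convex set, $x_0\in D$, $\Delta\ge\max\{1,\operatorname{diam}D\}$, $\varepsilon\in(0,1)$ and $v:\mathbb R^n\to\mathbb R^n$. The projection onto $D$ is denoted by $P_D$. A *Minty point* of $v$ on $D$ is a point $z\in D$ such that

$$v(x)^T(x-z)\ge0\qquad\text{for all }x\in D.$$

Let $U=\{y:\operatorname{dist}(y,D)\le3n^2\}$. For $v\in C^m$ we set

$$M_m=\max\Big\{1,\ \max_{1\le q\le m,\ \|u\|=1,\ y\in U}\|\partial_u^qv(y)\|\Big\},\qquad \Gamma_m=ne^{2n+2}m^{nm}.$$

**Lemma 2.1** *Let $m\ge2$, $v\in C^m$ and $B=\{x:\|x-c\|_\infty\le(n+1)\delta\}\subseteq U$. Let $p$ have degree less than $m$ in each variable and interpolate $v$ on the uniform grid of $m^n$ points in $B$. Then $\|p-v\|\le\Gamma_mM_m\delta^m$ on $B$.*

**Proof** By taking inner products with unit vectors, we may treat $v$ as scalar. Let $I_i$ denote interpolation in the $i$th variable. Each Lagrange basis polynomial is bounded by $(m-1)^{m-1}$, so $I_i$ has norm at most $m^m$ for the supremum norm on $B$. The univariate remainder formula gives

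$$|v-I_iv|\le M_m\frac{((2n+2)\delta)^m}{m!}\le e^{2n+2}M_m\delta^m.$$

The claim follows from $v-p=\sum_{i=1}^nI_1\cdots I_{i-1}(v-I_iv)$. ∎

A model either locates an approximate solution or excludes a whole region. To make this precise, let $F\subseteq D$ be compact and let $p$ be a polynomial map. Define

$$d(x)=P_D(x-p(x))-x,\qquad Y=\{x\in F:\|d(x)\|\le\varepsilon\}. \tag{2.1}$$

If $Y=\emptyset$, put $w(x)=x+\varepsilon^2d(x)/\|d(x)\|$ for $x\in F$, and

$$H=\{y\in\mathbb R^n:\ p(w(x))^T(x-y)\ge\varepsilon^3/2\ \text{ for all }x\in F\}. \tag{2.2}$$

Whatever $p$ is, the set $H$ is closed, convex and disjoint from $F$. When $F=\emptyset$ we have $Y=\emptyset$ and $H=\mathbb R^n$.

**Lemma 2.2** *Let $v$ have a Minty point $z$ and a Lipschitz constant $M\ge1$ on $D$. Suppose that $\|p-v\|\le\eta$ at all points within distance $\varepsilon^2$ of $F$, where*

$$M\varepsilon^4+(1+\Delta)\eta\le\varepsilon^3/2. \tag{2.3}$$

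*Then the following hold.*

*(i) If $Y=\emptyset$, then $z\in H$.*

*(ii) If $y\in D$ and $\operatorname{dist}(y,Y)\le\varepsilon$, then $\|y-P_D(y-v(y))\|\le5M\varepsilon$.*

**Proof** (i) Fix $x\in F$ and write $d=d(x)$, $w=w(x)$. Since $\|d\|>\varepsilon>\varepsilon^2$, the point $w$ lies between $x$ and $x+d$, and hence in $D$. The projection inequality gives $p(x)^Td\le-\|d\|^2$, so $p(x)^T(x-w)\ge\varepsilon^3$. Using the Minty inequality at $w$, we obtain

$$\begin{aligned}
p(w)^T(x-z)&\ge v(w)^T(x-z)-\eta\Delta\\
&\ge v(w)^T(x-w)-\eta\Delta\\
&\ge p(x)^T(x-w)-(\eta+M\varepsilon^2)\varepsilon^2-\eta\Delta\ \ge\ \varepsilon^3/2.
\end{aligned}$$

(ii) The function $x\mapsto\|x-P_D(x-v(x))\|$ is at most $\varepsilon+\eta\le2\varepsilon$ on $Y$ and has Lipschitz constant $2+M$ on $D$. Its value at $y$ is therefore at most $(4+M)\varepsilon$. ∎

The next lemma is the shallow cut in the form we need. Put $\theta=1/(4n)$.

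**Lemma 2.3** *Let $1\le l\le n$ and let $\nu\in\mathbb R^l$ be a unit vector. The set $\{\xi:\|\xi\|\le1,\ \nu^T\xi\le\theta\}$ lies in the ellipsoid*

$$\|\xi\|^2+\theta(\nu^T\xi-\theta)(\nu^T\xi+1)\le1, \tag{2.4}$$

*whose volume is at most $e^{-1/(16n)}$ times that of the unit ball.*

**Proof** The added term is nonpositive on the given set. Completing the square shows that the squared volume ratio is at most $(1+5\theta^2/4)^l/(1+\theta)$. Its logarithm is at most $5\theta/16-\theta+\theta^2/2\le-\theta/2$. ∎

We also use the standard properties of Tikhonov regularization.

**Lemma 2.4** *Let $g$ be continuous and monotone on $S$, let $\bar x=P_X(x_0)$, and let $v(x)=g(x)+\mu(x-x_0)$ with $\mu>0$.*

*(i) For each nonempty closed convex $S'\subseteq S$, the problem $\mathrm{VI}(S',v)$ has a unique solution $z$. It is a Minty point of $v$ on $S'$, and*
$$\mu\|x-z\|\le\operatorname{dist}(-v(x),N_{S'}(x))\qquad\text{for all }x\in S'.$$

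*(ii) The solution $x(\mu)$ of $\mathrm{VI}(S,v)$ satisfies $\|x(\mu)-x_0\|\le\|\bar x-x_0\|$, and $x(\mu)\to\bar x$ as $\mu\to0$.*

**Proof** The set $X$ is closed and convex, and strong monotonicity gives existence and uniqueness of $z$ [4, Section 2.3]. For $x\in S'$ and $\zeta\in N_{S'}(x)$,

$$\mu\|x-z\|^2\le(v(x)-v(z))^T(x-z)\le v(x)^T(x-z)\le(v(x)+\zeta)^T(x-z).$$

This proves (i).

Monotonicity gives $g(x(\mu))^T(\bar x-x(\mu))\le0$, while $v(x(\mu))^T(\bar x-x(\mu))\ge0$. Hence $(x(\mu)-x_0)^T(\bar x-x(\mu))\ge0$, which implies the inequality in (ii). Every accumulation point as $\mu\to0$ lies in $X$ and is no farther from $x_0$ than $\bar x$. It therefore equals $\bar x$. ∎

Finally, we quote two results of Renegar. It is essential here that the first bound does not depend on the coefficients.

**Proposition 2.5** [14, 15] *Fix the variables, quantifiers and Boolean structure of a first-order formula over the reals whose atoms are polynomial equations or inequalities. There is a constant $a_0$ such that the following hold for polynomials of degree at most $m$, $m\ge2$, with arbitrary real coefficients.*

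*(i) If there are no free variables, the truth of the formula can be decided with at most $m^{a_0}$ arithmetic operations and comparisons.*

*(ii) If the formula defines a nonempty subset of the ball of radius $\rho>\varepsilon$ about the origin, a point within distance $\varepsilon$ of this set can be computed with at most $m^{a_0}\ln\ln(16+\rho/\varepsilon)$ such operations.*

## 3 A Dimension Reduction Procedure

Let $a\ge n$ be an integer, to be fixed in Theorem 3.2. Define

$$\kappa_0=0,\qquad\kappa_{j+1}=a\kappa_j+1,\qquad\omega=2\kappa_{n+1}.$$

The procedure has a parameter $K\in\{1,2,4,\dots\}$, which is the speed-up it aims for. For $j=0,\dots,n$ put

$$m_j=2K^{\kappa_j},\qquad\delta_j=\varepsilon^{4/m_j}.$$

Then $\varepsilon^2=\delta_0\le\delta_1\le\dots\le\delta_n<1$ and

$$m_j^a/m_{j+1}=2^{a-1}/K\qquad(j<n). \tag{3.1}$$

Phase $j$ works with an affine subspace $A_j$ of dimension $n-j$, the orthogonal projection $\Pi_j$ onto it, and the tube

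$$T_j=\{x\in D:\operatorname{dist}(x,A_j)\le j\delta_j\}.$$

In orthonormal coordinates on $A_j$, it maintains an ellipsoid $E=\{x\in A_j:\|W(x-c)\|\le1\}$. For each $1\le l\le n$ we fix a finite set $\mathcal N_l$ of unit vectors such that every unit vector of $\mathbb R^l$ is within distance $\theta$ of $\mathcal N_l$.

**Dimension Reduction Procedure (DRP):**

**Initialization:** Let $j:=0$ and $A_0:=\mathbb R^n$.

**Step 1:** Let $c:=\Pi_jx_0$ and $W:=I/\Delta$. (For $j=n$, $E$ is the single point $c$.)

**Step 2:** Let $F:=\{x\in T_j:\Pi_jx=c\}$. If $F\ne\emptyset$, compute the interpolant $p$ of Lemma 2.1 with center $c$, $m=m_j$ and $\delta=\delta_j$. If the set $Y$ in (2.1) is nonempty, return a point $y\in D$ with $\operatorname{dist}(y,Y)\le\varepsilon$. Otherwise, if $j=n$, stop and report failure.

**Step 3:** With $H$ given by (2.2), find $\nu\in\mathcal N_{n-j}$ such that

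$$\nu^TW(\Pi_jy-c)\le\theta\qquad\text{for all }y\in T_j\cap H\text{ with }\Pi_jy\in E. \tag{3.2}$$

Replace $E$ by the ellipsoid (2.4) in the variable $\xi=W(x-c)$, and update $W$ and $c$ accordingly.

**Step 4:** If every row of $W$ has norm less than $1/\delta_{j+1}$, go to Step 2. Otherwise let $A_{j+1}$ be the hyperplane in $A_j$ through $c$ orthogonal to a longest row. Let $j:=j+1$ and go to Step 1.

We call one execution of Steps 2–4 a *pass*.

**Lemma 3.1** *(i) For every $v$, DRP is well defined. Phase $n$ has at most one pass, and phase $j<n$ has at most $1+16n^2\ln(\Delta/\delta_{j+1})$ passes.*

*(ii) Let $m=m_n$. Suppose that $v\in C^m$ has a Minty point $z$ on $D$, and that*

$$4\Gamma_mM_m(1+\Delta)\varepsilon\le1. \tag{3.3}$$

*Then DRP returns a point $y\in D$ with $\|y-P_D(y-v(y))\|\le5M_m\varepsilon$.*

**Proof** (i) The vectors $W(\Pi_jy-c)$ occurring in (3.2) form a compact convex subset of the unit ball. This subset does not contain $0$, because $H\cap F=\emptyset$. Some unit vector therefore has a nonpositive inner product with all of them, and a nearest member of $\mathcal N_{n-j}$ satisfies (3.2).

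At the start of each pass of phase $j<n$, all rows of $W$ have norm less than $1/\delta_{j+1}$. Hadamard's inequality gives $|\det W|\le\delta_{j+1}^{-(n-j)}$. Initially $|\det W|=\Delta^{-(n-j)}$, and by Lemma 2.3 each update multiplies it by at least $e^{1/(16n)}$. The bound follows.

(ii) Consider a pass with $F\neq\emptyset$. All points of $F$ are within distance $n\delta_j$ of $c$, and $\varepsilon^2\le\delta_j<1$. Hence the interpolation cube lies in $U$ and contains the $\varepsilon^2$-neighborhood of $F$. Since $\delta_j^{m_j}=\varepsilon^4$, Lemma 2.1 bounds the error by $\eta=\Gamma_mM_m\varepsilon^4$. Thus (3.3) implies (2.3). By Lemma 2.2 (ii), it remains only to exclude failure.

We claim that $z\in T_j$ and $\Pi_jz\in E$ throughout the run. We have $T_0=D$, and the initial ellipsoid of each phase contains $\Pi_jD$. Lemma 2.2 (i) gives $z\in H$, so Step 3 preserves the claim. When phase $j$ ends, the selected row has norm at least $1/\delta_{j+1}$, so all of $E$ is within distance $\delta_{j+1}$ of $A_{j+1}$. Consequently

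$$\operatorname{dist}(z,A_{j+1})\le j\delta_j+\delta_{j+1}\le(j+1)\delta_{j+1}.$$

This proves the claim.

In phase $n$ we have $z\in T_n=F$. If $Y$ were empty, we would also have $z\in H$, which contradicts $H\cap F=\emptyset$. ∎

**Theorem 3.2** *In the arithmetic model, let $D$ be a polytope given by linear inequalities. In either model, $a$ can be chosen so that, whenever $\varepsilon=2^{-s}$, $s\ge3$ and $K^\omega\le s$, the cost of DRP is at most*

$$32n^32^a\,\frac sK+O\Big(\frac{\sqrt s\,\ln s}{K}\Big). \tag{3.4}$$

*The implied constant does not depend on $v$, $s$ or $K$. In the evaluation model one may take $a=n$. In the arithmetic model, $a$ depends only on $n$ and the number of inequalities.*

**Proof** We first choose $a$ so that a pass of phase $j$ costs at most $m_j^a$, apart from the computation of a returned point. A pass makes at most $m_j^n$ evaluations, so $a=n$ suffices in the evaluation model.

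In the arithmetic model, the coefficients of $p$ are obtained with a number of operations polynomial in $m_j$. The relation $d=d(x)$ is expressed by

$$x+d\in D,\qquad(p(x)+d)^T(y'-x-d)\ge0\quad\text{for all }y'\in D.$$

The relation $w=w(x)$ says that there is $t>0$ with $t^2=\|d\|^2$ and $t(w-x)=\varepsilon^2d$. Therefore the statements $F\ne\emptyset$, $Y\ne\emptyset$ and (3.2) are first-order sentences. Their polynomials have degree at most $nm_j+1$, and their structure depends only on $n$, $j$ and the number of inequalities.

By Proposition 2.5 (i), each sentence is decided at a cost that is polynomial in $m_j$ and independent of $\varepsilon$. Step 3 tests a fixed number of vectors $\nu$. The ellipsoid update and a change of phase have bounded cost. Since $m_j\ge2$, a sufficiently large $a$ has the required property.

A returned point is obtained from Proposition 2.5 (ii), followed by projection onto $D$. The projection has bounded cost, by enumeration of active sets, and does not increase the distance to $Y$. For large enough $a$, this computation costs $O(m_n^a\ln s)$, and it occurs at most once. The numbers $\delta_j$ are obtained from $\varepsilon^4$ by $O(\ln s)$ square roots.

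By Lemma 3.1 (i), the total cost is at most

$$\sum_{j=0}^{n-1}m_j^a\Big(1+16n^2\ln\Delta+\frac{64n^2s}{m_{j+1}}\Big)+O(m_n^a\ln s).$$

Now apply (3.1) and the estimate $m_n^a=2^aK^{\kappa_{n+1}-1}\le2^a\sqrt s/K$. ∎

## 4 A Globally and Superlinearly Convergent Regularized Method

Condition (3.3) involves derivative bounds that are unknown and may grow arbitrarily fast with $K$. We therefore test the output of DRP and adjust $K$ according to the result. Regularization makes the iterates converge.

**Regularized Dimension Reduction Method (RDRM):**

**Initialization:** Choose $x_0\in S$. Let $s:=3$, $K:=1$ and $R:=1$.

**Step 1:** Put $\mu=2^{-s/3}$, $\varepsilon=\mu^3$, $\Delta=2R\sqrt n$ and

$$D=\{x\in S:\|x-x_0\|_\infty\le R\},\qquad v(x)=g(x)+\mu(x-x_0).$$

Run DRP. Call the round *successful* if DRP returns a point $y$ and $x:=P_D(y-v(y))$ satisfies

$$\operatorname{dist}(-v(x),N_D(x))\le\mu^2. \tag{4.1}$$

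**Step 2:** If the round is successful, accept $x$. Double $R$ if $\|x-x_0\|_\infty>R/2$. Let $s:=4s$, and then double $K$ if $(2K)^\omega\le s$. Go to Step 1.

**Step 3:** If the round is unsuccessful, halve $K$ when $K>1$, and double $s$ when $K=1$. Go to Step 1.

We let $x_k$ be the last point accepted in the rounds completed within cost $k$, or $x_0$ if there is none. The work in a round outside DRP has bounded cost, since $\mu$ is updated by squaring and, in the arithmetic model, all projections are polyhedral. The inequality $K^\omega\le s$ always holds. The ratio $s/K$ at least doubles in each round, so $s\to\infty$.

**Lemma 4.1** *Let $g$ be continuous and monotone on $S$, and let $\bar x=P_X(x_0)$.*

*(i) The radius $R$ is eventually constant. From then on, every accepted point satisfies*

$$\|x-x(\mu)\|\le\mu,\qquad\operatorname{res}(x)\le(\|\bar x-x_0\|+2)\mu.$$

*(ii) A round is successful if, with $m=m_n$, we have $g\in C^m$ and*

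$$10\,\Gamma_mM_m^2(1+\Delta)\mu\le1. \tag{4.2}$$

**Proof** (i) Suppose $R\ge2(\|\bar x-x_0\|+1)$. By Lemma 2.4, $x(\mu)$ lies in $D$ and solves $\mathrm{VI}(D,v)$, and (4.1) gives $\|x-x(\mu)\|\le\mu$. Then $\|x-x_0\|\le R/2$, so $R$ is not doubled. Hence $R$ is eventually constant.

After that, accepted points satisfy $\|x-x_0\|_\infty\le R/2$, so $N_D(x)=N_S(x)$. Both estimates now follow from (4.1) and Lemma 2.4.

(ii) By Lemma 2.4, $v$ has a Minty point on $D$, and (4.2) implies (3.3). Lemma 3.1 gives $\|y-x\|\le5M_m\varepsilon$. Since $y-v(y)-x\in N_D(x)$,

$$\operatorname{dist}(-v(x),N_D(x))\le(1+M_m)\|y-x\|\le10M_m^2\mu^3\le\mu^2.\qquad∎$$

We can now prove the main theorem. Put $c_0=33n^32^a$, $c=(\ln2)/(96c_0)$ and $\alpha=1/\omega$. These constants do not depend on $g$.

**Theorem 4.2** *Let $g:\mathbb R^n\to\mathbb R^n$ be $C^2$ and monotone on $S$, and let $X\ne\emptyset$. In either model of Definition 1.1, the sequence $\{x_k\}$ generated by RDRM converges to $P_X(x_0)$. Moreover, the following hold.*

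*(i) If $g\in C^r$ with $r\ge2$, then $\limsup_k\operatorname{res}(x_k)^{1/k}\le\exp(-cr^\alpha)$.*

*(ii) If $g\in C^\infty$, then $\operatorname{res}(x_k)^{1/k}\to0$.*

*(iii) If $g\in C^\infty$ and, on each compact set, its derivatives of order at most $m$ are bounded by $\exp(o(m^2))$, then $\operatorname{res}(x_k)\le\exp(-k^{1+\alpha})$ for all large $k$.*

**Proof** Let $s_t$ and $K_t$ be the parameters of round $t$. Below, $C$ denotes constants independent of $t$ and $k$. By Lemma 4.1, $D$ and $\Delta$ are eventually fixed. The number $M_m$ for $v$ then exceeds the corresponding fixed number for $g$ by at most one.

By Theorem 3.2, every sufficiently late round costs at most $c_0s_t/K_t$. Let $t$ be the first round not completed within cost $k$. Since $s/K$ at least doubles in each round,

$$k\le C+2c_0s_t/K_t. \tag{4.3}$$

Suppose $g\in C^r$, and let $\bar K$ be the largest power of two with $2\bar K^{\kappa_n}\le r$. Then $\bar K\ge\max\{1,r^\alpha/4\}$. Since $\mu\to0$, every sufficiently late round with $K_t\le\bar K$ satisfies (4.2). It is therefore successful, and it doubles $K$ because $s_t\to\infty$. A round with $K_t>\bar K$ leaves $K\ge\bar K$. Hence

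$$K_t\ge\bar K\qquad\text{for all large }t. \tag{4.4}$$

In particular, late rounds with $K_t=1$ do not fail. So there are infinitely many successes, and eventually $s$ changes only after a success. For large $k$, the point $x_k$ was thus accepted with $s=s_t/4$. Lemmas 4.1 and 2.4 yield $x_k\to P_X(x_0)$ and

$$\operatorname{res}(x_k)\le C\,2^{-s_t/12}. \tag{4.5}$$

Combining (4.3)–(4.5), we get $\limsup_k\operatorname{res}(x_k)^{1/k}\le2^{-\bar K/(24c_0)}$, which proves (i). The method does not depend on $r$, so (ii) follows by letting $r\to\infty$.

For (iii), note that $K^\omega\le s$ implies $m_n\le2\sqrt s$. Hence $\ln(\Gamma_{m_n}M_{m_n}^2)=o(s)$, uniformly over the admissible values of $K$. By (4.2), all late rounds are successful.

In such a round the ratio $s/K^\omega$ is multiplied by $4$, and it is then divided by $2^\omega\ge4$ if it has reached $2^\omega$. The ratio therefore stays bounded, and (4.3) gives $k\le Cs_t^{1-\alpha}$. Since $1/(1-\alpha)>1+\alpha$, the claim follows from (4.5). ∎

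For convex minimization, (1.3) shows that the objective gap obeys the same estimates. If $g\in C^\infty$ and (1.4) happens to hold near the limit for some $\gamma>0$, then $\operatorname{dist}(x_k,X)$ also converges R-superlinearly.

The residual estimates do not require monotonicity.

**Theorem 4.3** *Let $S$ be compact, and let $g\in C^2$ have a Minty point on $S$. Run RDRM with $v=g$, $D=S$ and a fixed $\Delta\ge\max\{1,\operatorname{diam}S\}$ in every round. Then statements (i)–(iii) of Theorem 4.2 hold.*

**Proof** The proof of Lemma 4.1 (ii) uses monotonicity only to obtain a Minty point. The test (4.1) now gives $\operatorname{res}(x)\le\mu^2$ directly. The proofs of (i)–(iii) then apply unchanged. ∎

For instance, every minimizer over $S$ of a differentiable quasiconvex function is a Minty point of its gradient.

When higher derivatives are available, the dependence on $r$ can be improved. Section 5 shows that the following exponent has the optimal order.

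**Theorem 4.4** *Let $g\in C^r$, $r\ge2$, be monotone on $S$, and let $X\neq\emptyset$. Suppose that each evaluation returns $g$ and its derivatives up to order $r-1$. Then a variant of RDRM satisfies, in the evaluation model,*

$$\limsup_k\operatorname{res}(x_k)^{1/k}\le\exp(-r/(500n)).$$

**Proof** Keep $K=1$ and replace DRP by the following loop. Let $\mathbb B$ be the closed unit ball, $\delta=\varepsilon^{4/r}$ and initially $L=D$. Let $x_c$ be the centroid of $L+\delta\mathbb B$. Let $p$ be the Taylor polynomial of $v$ of degree $r-1$ at $x_c$, and let $F=L\cap(x_c+\delta\mathbb B)$. If $Y\ne\emptyset$, return a point of $Y$. Otherwise replace $L$ by $L\cap H$ and repeat, reporting failure if $L$ becomes empty.

On $x_c+2\delta\mathbb B$ the model error is at most $M_r(2\delta)^r/r!\le2M_r\varepsilon^4$. If (3.3) holds with $m=r$, Lemma 2.2 shows that the Minty point stays in $L$, so failure cannot occur.

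After each update, the convex set $L+\delta\mathbb B$ misses the previous centroid. By Grünbaum's theorem [6], each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. While $L\neq\emptyset$, the volume of $L+\delta\mathbb B$ lies between those of $\delta\mathbb B$ and $(\Delta+1)\mathbb B$. The loop therefore ends within $1+3n\ln((\Delta+1)/\delta)$ evaluations.

It follows that Lemma 4.1 holds with $m=r$, and that a late round costs at most $13ns/r$. Thus (4.3) is replaced by $k\le C+26ns_t/r$. Together with (4.5), this gives the factor $2^{-r/(312n)}$. ∎

## 5 Lower Bounds

We consider deterministic methods for (1.1) that learn about $f$ only through successive queries. A query at $y$ may return any information determined by the germ of $f$ at $y$, including all existing derivatives. Let $x_k$ be the approximate solution after $k$ queries.

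The construction below uses the resisting oracle of Nemirovski and Yudin [12], with local smoothing as in [7]. For univariate $C^\infty$ equations, the impossibility of superlinear convergence in distance is due to Sikorski and Trojan [16].

**Theorem 5.1** *Let any such method be given.*

*(i) For each integer $r\ge2$ there is a convex $f$, with a unique minimizer and $g\in C^r$, such that*
$$\|g(x_k)\|\ge\frac{e^{-9rk/n}}{4\sqrt n}\qquad\text{for all }k\ge1.$$

*(ii) For each positive sequence $\{\varepsilon_k\}$ with $\varepsilon_k^{1/k}\to0$ there is a convex $f\in C^\infty$, with a unique minimizer $x^*$, such that*
$$\|g(x_k)\|\ge\varepsilon_k\quad\text{and}\quad\|x_k-x^*\|\ge\tfrac12e^{-6k/n}\qquad\text{for all }k\ge1.$$

**Proof** We first define a family of functions and then select a member in response to the queries.

*The family.* Let $\lambda=1/(8n+8)$. For a permutation $\pi$ of $\{1,\dots,n\}$, let $\Psi_\pi$ be the convolution of

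$$\psi_\pi(w)=\max_{1\le i\le n}\big(|w_{\pi(i)}|-i\lambda\big)$$

with a fixed $C^\infty$ probability density supported in $\{\|w\|_\infty\le\lambda/4\}$. Then $\Psi_\pi$ is convex and $C^\infty$, and

$$\|w\|_\infty-\tfrac18\le\Psi_\pi(w)\le\|w\|_\infty.$$

For $b=0,1,\dots$, put $\rho_b=17^{-b}$, and let $\beta_b>0$ satisfy $\beta_{b+1}\le\beta_b/16$. Given permutations $\pi_b$ and sign vectors $\sigma_b\in\{\pm1\}^n$, define

$$z_0=0,\qquad z_{b+1}=z_b-\rho_b\sigma_b,\qquad\phi_b(x)=\beta_b\rho_b\Big[\Psi_{\pi_b}\Big(\frac{x-z_{b+1}}{\rho_b}\Big)-\frac12\Big].$$

Let $x^*=\lim z_b$ and $t=t(x)=\|x-x^*\|_\infty$. Since $\|x^*-z_{b+1}\|_\infty\le\rho_b/16$,

$$\beta_b\big(t-\tfrac{11}{16}\rho_b\big)\le\phi_b(x)\le\beta_b\big(t-\tfrac7{16}\rho_b\big). \tag{5.1}$$

Choose a convex $C^\infty$ function $\chi$ with $\chi(u)=|u|$ for $|u|\ge1$. The smoothed maximum

$$\Theta_\tau(u,u')=\tfrac12\big(u+u'+\tau\chi((u-u')/\tau)\big)$$

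is convex and nondecreasing in each argument. It is at least $\max\{u,u'\}$, with equality when $|u-u'|\ge\tau$. Put $\tau_b=\beta_b\rho_b/16$ and define convex $C^\infty$ functions

$$f_0=\phi_0,\qquad f_{b+1}=\Theta_{\tau_b}(f_b,\phi_{b+1}).$$

If $t\ge7\rho_b/8$, then (5.1) gives $f_b-\phi_{b+1}\ge\beta_b(15t-11\rho_b)/16\ge\tau_b$. So $f_{b+1}=f_b$ there.

If $t\le\rho_b/4$, then $\phi_b\le-3\tau_b$ and $\phi_{b+1}\ge-\tau_b$. By induction on $b$, we have $f_{b+1}=\phi_{b+1}$ there.

Consequently $f=\lim f_b$ is finite and convex, $f(x^*)=0$, and

$$f=f_b\quad\text{on }\{t\ge7\rho_b/8\}. \tag{5.2}$$

Since $f\ge\phi_b$ for all $b$, (5.1) shows that $x^*$ is the unique minimizer.

*Smoothness.* By (5.2), $f$ is $C^\infty$ away from $x^*$. On the shell $7\rho_{b+1}/8<t<\rho_b$ we have $f=\Theta_{\tau_b}(\phi_b,\phi_{b+1})$. Divide this identity by $\beta_b\rho_b$ and use the variable $(x-x^*)/\rho_b$. The derivatives of each order are then bounded independently of $b$, because there are only finitely many functions $\Psi_\pi$. Hence, on this shell,

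$$\|\nabla^qf\|\le C_q\beta_b\rho_b^{1-q}\qquad(q\ge0).$$

These shells cover a punctured neighborhood of $x^*$. If $\beta_b17^{rb}\to0$, all derivatives of order at most $r+1$ tend to zero at $x^*$. In that case $f\in C^{r+1}$, that is, $g\in C^r$.

*Selection.* Insert each $x_k$ as an additional query, so that it becomes query number $2k$. Divide the queries into consecutive blocks of length $n$, numbered from $0$.

Let $y$ be the $i$th query of block $b$. Among the indices not yet selected in this block, let $l$ maximize $|(y-z_b)_l|$. Set $\pi_b(i)=l$, and let $(\sigma_b)_l$ be the sign of $(y-z_b)_l$, taken as $+1$ at zero. Whatever choices are made later, the vector $w=(y-z_{b+1})/\rho_b$ satisfies

$$|w_{\pi_b(i)}|=1+|(y-z_b)_l|/\rho_b\ge|w_{\pi_b(i')}|\qquad\text{for }i'>i.$$

The terms with $i'>i$ therefore do not affect $\psi_{\pi_b}$ within $\ell_\infty$-distance $\lambda/2$ of $w$. So the germ of $f_b$ at $y$ is determined by the choices already made, and we answer the query with it.

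Moreover, $t(y)\ge15\rho_b/16$. By (5.2), this answer is the germ of $f$ for every completion of the choices. The constructed run is thus the actual run of the method on the resulting $f$.

At such a query, convexity and (5.1) give

$$\sqrt n\,t(y)\|g(y)\|\ge f(y)\ge\tfrac4{15}\beta_b\,t(y).$$

The point $x_k$ belongs to block $b(k)=\lfloor(2k-1)/n\rfloor\le2k/n$. Hence

$$\|g(x_k)\|\ge\frac{\beta_{b(k)}}{4\sqrt n},\qquad\|x_k-x^*\|\ge\tfrac12\,17^{-2k/n}. \tag{5.3}$$

For (i), take $\beta_b=17^{-(r+1)b}$ and note that $2(r+1)\ln17\le9r$.

For (ii), take

$$\beta_b=4\sqrt n\,\sup\{16^{\,b(k)-b}\varepsilon_k:\ b(k)\ge b\}.$$

These numbers are finite, and they satisfy $\beta_{b+1}\le\beta_b/16$ and $\beta_{b(k)}\ge4\sqrt n\,\varepsilon_k$. For every $A\ge1$,

$$A^b\beta_b\le4\sqrt n\sup_{b(k)\ge b}(16A)^{b(k)}\varepsilon_k\to0\qquad(b\to\infty).$$

Thus $f\in C^\infty$, and (5.3) completes the proof. ∎

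## 6 Concluding Remark

For solvable convex and monotone problems with $C^\infty$ data, R-superlinear convergence of the residual requires no regularity at the solution. With any finite order of smoothness, a deterministic method needs some further hypothesis, such as the error bound used in [10].

The result is asymptotic and concerns exact real arithmetic. It gives no Q-superlinear estimate and no bit complexity bound. The orders $m_j$ grow so quickly that RDRM cannot compete with a regularized Newton method at ordinary accuracies. Two questions remain open: whether a method using only models of bounded degree can achieve Theorem 4.2 (ii), and what the best exponent $\alpha$ is when only gradients and Hessians are available.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432, 2025.

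[2] V. Charisopoulos and D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611, 2022.

[3] N. Doikov and Yu. Nesterov, Local convergence of tensor methods, *Mathematical Programming*, 193 (2022), pp. 315–336.

[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[5] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[6] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific Journal of Mathematics*, 10 (1960), pp. 1257–1261.

[7] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *Journal of Complexity*, 31 (2015), pp. 1–14.

[8] M. Karapetyants, V. Kolmogorov and J. Zapata, A superlinear arclength endgame for corank-one singular polynomial systems, arXiv:2607.06329, 2026.

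[9] C.-p. Lee and S.J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470, 2026.

[10] D.-H. Li, M. Fukushima, L. Qi and N. Yamashita, Regularized Newton methods for convex minimization problems with singular solutions, *Computational Optimization and Applications*, 28 (2004), pp. 131–147.

[11] I. Lobel, R. Paes Leme and A. Vladu, Multidimensional binary search for contextual decision-making, *Operations Research*, 66 (2018), pp. 1346–1361.

[12] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] E. Novak and K. Ritter, Some complexity results for zero finding for univariate functions, *Journal of Complexity*, 9 (1993), pp. 15–40.

[14] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I–III, *Journal of Symbolic Computation*, 13 (1992), pp. 255–352.

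[15] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, *SIAM Journal on Computing*, 21 (1992), pp. 1008–1025.

[16] K. Sikorski and G.M. Trojan, Asymptotic near optimality of the bisection method, *Numerische Mathematik*, 57 (1990), pp. 421–433.

[17] M.V. Solodov and B.F. Svaiter, A new projection method for variational inequality problems, *SIAM Journal on Control and Optimization*, 37 (1999), pp. 765–776.

[18] K. Welzel, Y. Liu, R.A. Hauser and C. Cartis, Local convergence of adaptively regularized tensor methods, arXiv:2510.25643, 2025.

[19] N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg-Marquardt method, *Computing*, Supplement 15 (2001), pp. 239–249.
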